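# Scalings of Positive Maps Between Hyperbolicity Cones via Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of scaling a nonnegative matrix to given row and column sums is extended to linear maps that send the dual of one pointed hyperbolicity cone into another. The prescribed sums are replaced by two products of positive powers of hyperbolic polynomials, of equal total degree. Matrix scaling and operator scaling are special cases. Although the cones need have no symmetries, the problem is equivalent to a convex feasibility problem. We characterize the existence of exact and of approximate scalings by rank conditions, and show that the scalings, when they exist, form a symmetric cone. For an integer map and two integer hyperbolic polynomials given by evaluation oracles, we decide approximate scalability and compute an $\varepsilon$-scaling in deterministic time polynomial in the dimensions, the degree, the bit size and $\log(1/\varepsilon)$.

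## 1. INTRODUCTION

To scale a nonnegative matrix $A$ is to find positive diagonal matrices $X$ and $Y$ for which $XAY$ has given row sums $r$ and column sums $c$. Building on Marshall and Olkin (1968), Rothblum and Schneider (1989) showed that this is equivalent to minimizing $x^TAy$ subject to $\prod x_i^{r_i}=\prod y_j^{c_j}=1$. A logarithmic substitution makes the latter problem convex. From this they derived that the existence of exact and of approximate scalings is governed by the zero blocks of $A$.

The theory was later carried from the orthant to the cone of positive semidefinite matrices, with determinants in place of monomials. Gurvits (2004a) found the criterion for approximate scalability. For completely positive maps, Garg, Gurvits, Oliveira, and Wigderson (2020) showed that it can be tested in polynomial time, and Allen-Zhu et al. (2018) computed scalings to high precision. These results use the group that acts transitively on the cone. The group supplies the geodesics along which the problem is convex, and the invariants that bound its optimal value. Gurvits (2004b) also allowed one of the two constraints to be given by a hyperbolic polynomial. The other remained a monomial, so that the logarithmic substitution still applies.

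In this paper both constraints are given by arbitrary products of positive powers of hyperbolic polynomials, with pointed cones and equal degrees. In general there is then no transitive group and no logarithmic substitution. Nor can the polynomials simply be written as determinants. Brändén (2011) gave a hyperbolic polynomial no power of which has a definite determinantal representation, and a recent preprint (OpenAI, 2026) gives hyperbolicity cones with no semidefinite lift.

We show that the theory nevertheless extends. The scaling problem is convex in the ordinary sense. Exact and approximate scalability are characterized by conditions of König type, and the scalings form a symmetric cone. For integer data and a single polynomial on each side, there is a polynomial-time algorithm of high precision.

The main tool is a partial fraction expansion of the logarithmic gradient of a hyperbolic polynomial. It associates a nonnegative matrix with any two trial solutions, and so turns comparisons between them into questions of matrix scaling.

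The following example shows that concavity of the constraint functions is not enough. Let $p(u)=u_1u_2(u_1+u_2)^{-1}$. This function is concave on the positive quadrant and vanishes on its boundary, but one of its exponents is negative. Use it on both sides, and let $A$ be the identity matrix. With $s=1/u_1$ and $t=1/v_1$, Program I of Section 3 becomes
$$\min\ s^2t^2+(1-s)^2(1-t)^2,\qquad 0<s,t<1 .$$
The point $s=t=1/2$ is stationary and yields a solution of the scaling equations. Yet its value is $1/8$, while the infimum is $0$.

Section 2 fixes notation. Section 3 states the results and compares each with earlier work, and Section 4 proves them. The published theorems on which the proofs rely are stated in the Appendix.

## 2. NOTATION AND CONVENTIONS

All vector spaces are real and finite dimensional. For a closed convex cone $K\subseteq V$, we denote its interior by $K^\circ$ and its dual cone by $K^*\subseteq V^*$. Each space below carries one cone, and $a\le b$ means that $b-a$ lies in that cone. For $a\in K$, let
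$$\operatorname{face}(a)=\{h\in K: h\le Ma\text{ for some }M>0\}.$$

A real homogeneous polynomial $p$ of positive degree is *hyperbolic* with respect to $e\in V$ if $p(e)>0$ and $z\mapsto p(ze-h)$ has only real zeros for every $h\in V$. Its *hyperbolicity cone* consists of the vectors $h$ for which these zeros are nonnegative.

A *hyperbolic function* is a product $p=\prod_k p_k^{r_k}$ of finitely many polynomials, hyperbolic with respect to a common vector $e$, with real exponents $r_k>0$. Its *cone* $K$ is the intersection of their hyperbolicity cones. We always require $K$ to be *pointed*, i.e., to contain no line. The function $p$ is positive on $K^\circ$ and zero on the boundary of $K$. Its *degree* is $n=\sum_k r_k\deg p_k$. We write
$$u^\sharp=\nabla\log p(u)=\sum_k r_k\frac{\nabla p_k(u)}{p_k(u)}\in V^* .$$
This is a rational function of $u$, homogeneous of degree $-1$.

For $u\in K^\circ$ and $h\in V$, the *eigenvalues of $h$ relative to $u$* are the distinct zeros of $z\mapsto\prod_kp_k(zu-h)$. They are real by Theorem A.1. The *weight* of an eigenvalue is the sum over $k$ of $r_k$ times its multiplicity in the $k$th factor. The weights add up to $n$.

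The *rank* of $a\in K$, denoted $\operatorname{rk}a$, is the total weight of its nonzero eigenvalues relative to $e$. Thus $\operatorname{rk}a=n$ exactly when $a\in K^\circ$, and $\operatorname{rk}a=0$ exactly when $a=0$.

For $p(u)=\prod u_i^{r_i}$, the cone is the orthant, $u^\sharp=(r_i/u_i)_i$, and $\operatorname{rk}a=\sum_{a_i>0}r_i$. For the determinant of a Hermitian matrix, the cone consists of the positive semidefinite matrices, $u^\sharp=u^{-1}$, and the rank is the usual one. Further examples are the elementary symmetric functions of degree at least two, either of the coordinates of a vector or of the eigenvalues of a Hermitian matrix.

## 3. THE MAIN RESULTS

Throughout, $p$ and $q$ are hyperbolic functions on $V$ and $W$, with respect to $e$ and $f$, with pointed cones $K$ and $L$. Except in Corollary 1, they have the same degree $n$. We are given a nonzero linear map $A:W^*\to V$ which is *positive*, i.e., $AL^*\subseteq K$. Its transpose then satisfies $A^TK^*\subseteq L$. We write $A(x,y)=\langle x,Ay\rangle$, and call $\{(x,y)\in K^*\times L^*:A(x,y)>0\}$ the *support* of $A$.

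A *scaling* of $A$ is a pair $(u,v)\in K^\circ\times L^\circ$ with
$$Av^\sharp=u\quad\text{and}\quad A^Tu^\sharp=v. \tag{3.1}$$
An *$\varepsilon$-scaling* is a pair $(u,v)\in K^\circ\times L^\circ$ with
$$(1-\varepsilon)u\le Av^\sharp\le(1+\varepsilon)u\quad\text{and}\quad(1-\varepsilon)v\le A^Tu^\sharp\le(1+\varepsilon)v. \tag{3.2}$$

For $p=\prod u_i^{r_i}$ and $q=\prod v_j^{c_j}$, (3.1) says that $\operatorname{diag}(u^\sharp)A\operatorname{diag}(v^\sharp)$ has row sums $r$ and column sums $c$. For $p=q=\det$, it says that $Z\mapsto u^{-1/2}A(v^{-1/2}Zv^{-1/2})u^{-1/2}$ preserves the identity and the trace, which is operator scaling.

The counterpart of the program of Marshall and Olkin is

$$\textbf{Program I:}\quad \min\ A(u^\sharp,v^\sharp)\quad\text{s.t.}\quad p(u)=q(v)=1,\quad u\in K^\circ,\ v\in L^\circ .$$

Call $A$ *regular* if $Af^\sharp\in K^\circ$. In this case $Av^\sharp\in K^\circ$ for all $v\in L^\circ$, and we define
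$$\Phi(v)=A^T(Av^\sharp)^\sharp .$$
For regular $A$ and $0<\theta<1$ we also consider

$$\textbf{Program II:}\quad \max\ \langle f^\sharp,v\rangle\quad\text{s.t.}\quad v\le(1-\theta)\Phi(v)+f,\quad v\in L^\circ .$$

**THEOREM 1** (Characterization of scalings).

(a) *If $(u,v)$ is optimal for Program I, with value $\gamma$, then $((\gamma/n)u,v)$ is a scaling. Conversely, if $(u,v)$ is a scaling, then $(p(u)^{-1/n}u,\ q(v)^{-1/n}v)$ is optimal for Program I.*

(b) *Let $A$ be regular. Then $\Phi$ is order preserving, homogeneous of degree one, and concave with respect to the order of $L$. A pair $(u,v)\in K^\circ\times L^\circ$ is a scaling if and only if $u=Av^\sharp$ and*
$$v\le\Phi(v). \tag{3.3}$$
*In particular, (3.3) is a convex feasibility problem and Program II is a convex program.*

For matrices, part (a) is Theorem 1 of Rothblum and Schneider (1989), and $\Phi$ is conjugate to the operator of Menon (1967) and Menon and Schneider (1969). For determinants, the concavity of $\Phi$ follows from Ando (1979).

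A *cover* of $A$ is a pair $(a,b)\in K\times L$ such that
$$x\in K^*,\quad y\in L^*,\quad \langle x,a\rangle=\langle y,b\rangle=0\quad\Longrightarrow\quad A(x,y)=0 .$$
For a matrix, this means that the rows in the support of $a$ and the columns in the support of $b$ contain all the nonzero entries. The basic condition is
$$\operatorname{rk}a+\operatorname{rk}b\ge n\qquad\text{for every cover }(a,b). \tag{3.4}$$
A cover is *tight* if $\operatorname{rk}a+\operatorname{rk}b=n$.

**THEOREM 2** (Existence of scalings). *The following are equivalent:*

(a) *$A$ has a scaling.*

(b) *Some positive map with the same support as $A$ has a scaling.*

(c) *Condition (3.4) holds, and for every tight cover $(a,b)$ there is a tight cover $(a',b')$ with $a+a'\in K^\circ$ and $b+b'\in L^\circ$.*

(d) *Program I has an optimal solution.*

For matrices, this is contained in Theorem 2 of Rothblum and Schneider (1989), and (c) is the condition of Menon and Schneider (1969). Positive maps between semidefinite cones are treated by Cariello (2016). A scaling theorem for symmetric cones is given by Aubrun and Müller-Hermes (2021, Theorem D.2).

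The second cover in (c) must be required to be tight. Let $p=u_1u_2(u_1+u_2)$, $q=v_1v_2^2$ and $A=I$, and let $e^1,e^2$ be the unit vectors. Then (3.4) holds and $(e^2,e^1)$ is a tight cover, but the complementary cover $(e^1,e^2)$ has rank sum $4$. There is no scaling, since (3.1) would give $1+u_1/(u_1+u_2)=1$.

**THEOREM 3** (Existence of approximate scalings). *The following are equivalent:*

(a) *$A$ has an $\varepsilon$-scaling for every $\varepsilon>0$.*

(b) *Condition (3.4) holds.*

(c) *The infimum of Program I is positive.*

(d) *$A$ is regular, and Program II has an optimal solution for every $\theta\in(0,1)$.*

For matrices, the equivalence of (a)–(c) is contained in Theorem 3 of Rothblum and Schneider (1989). For $p=q=\det$ it is the theorem of Gurvits (2004a) on rank nondecreasing maps, and for $q=v_1\cdots v_n$ see Gurvits (2004b).

The choice $q=\det$, $p=\prod_k(\det u_k)^{r_k}$ and $AY=(M_kYM_k^T)_k$ turns (3.4) into the finiteness condition for the Brascamp–Lieb constant. Bennett, Carbery, Christ, and Tao (2008) proved that criterion and also characterized attainment. Franks (2018) treats products of powers of leading principal minors. Anari and Oveis Gharan (2017) study a different program for two real stable polynomials on the orthant.

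An open convex cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on it.

**THEOREM 4** (Uniqueness of scalings). *Suppose that $A$ has a scaling, and let $\Sigma$ be the set of vectors $v$ that occur in scalings. Then $\Sigma=S\cap L^\circ$ for a linear subspace $S$ of $W$, and $\Sigma$ is a symmetric cone in $S$. It is a single ray if and only if every tight cover $(a,b)$ has $b=0$ or $b\in L^\circ$.*

For matrices, $\Sigma$ is an orthant with one coordinate for each component of $A$; see Rothblum and Schneider (1989, Theorem 4).

We say that the data are *integral* if $V=R^d$ and $W=R^{d'}$, each of $p$ and $q$ is a single hyperbolic polynomial with integer coefficients (taken with exponent one), and $A,e,f$ have integer entries.

**THEOREM 5** (Lower bound for Program I). *For integral data, the infimum of Program I is either zero or at least $1/(nd)$.*

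**THEOREM 6** (Computation of approximate scalings). *Let the data be integral, with $p$ and $q$ given by their degree and by oracles that evaluate them at rational points. Let $N$ be a given bound on the binary length of each coefficient of $p,q$ and each entry of $A,e,f$. There is a deterministic algorithm which, for $\varepsilon=2^{-k}$ with $k\ge1$, runs in time polynomial in $n,d,d',N$ and $k$ and decides whether (3.4) holds. If it does, the algorithm returns a rational $\varepsilon$-scaling and determines the infimum of Program I within a factor $1+\varepsilon$.*

**COROLLARY 1.** *For integral data given as in Theorem 6, but with $p$ and $q$ of arbitrary degrees $n$ and $n'$, the minimum of $\operatorname{rk}a+\operatorname{rk}b$ over all covers can be computed in deterministic time polynomial in $n,n',d,d'$ and $N$.*

For completely positive maps this minimum is the noncommutative rank, computed by Garg et al. (2020) and by Ivanyos, Qiao, and Subrahmanyam (2018). High-precision scaling of such maps is due to Allen-Zhu et al. (2018). The idea of bounding an optimal value by an integer-valued invariant comes from Garg et al. (2020) and Bürgisser et al. (2018). In the proof of Theorem 5 we apply it to a group that acts on the polynomials and does not preserve the cones.

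In Theorem 6, hyperbolicity, pointedness and positivity are hypotheses on the input and are not tested. The algorithm does not decide exact scalability, and it does not produce a cover violating (3.4).

## 4. PROOFS

Let $\rho$ be the least exponent occurring in $p$ or $q$, so that every weight is at least $\rho$. Statements about $K$ apply equally to $L$.

**LEMMA 1.** *Let $u\in K^\circ$, and let $h\in V$ have eigenvalues $\alpha_i$ relative to $u$, with weights $m_i$. There are $x_i\in K^*$ such that*
$$\langle x_i,u\rangle=m_i,\qquad\langle x_i,h\rangle=m_i\alpha_i, \tag{4.1}$$
*and, as rational functions of $\sigma$ and $\tau$,*
$$(\sigma u+\tau h)^\sharp=\sum_i\frac{x_i}{\sigma+\tau\alpha_i}. \tag{4.2}$$
*For real $\sigma,\tau$, the vector $\sigma u+\tau h$ lies in $K$ (in $K^\circ$) if and only if all $\sigma+\tau\alpha_i$ are nonnegative (positive). In that case*
$$p(\sigma u+\tau h)=p(u)\prod_i(\sigma+\tau\alpha_i)^{m_i}. \tag{4.3}$$

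*Proof.* The last two assertions follow from Theorem A.1 by factoring each $p_k(zu-h)$. We next show that
$$\operatorname{Im}\langle w^\sharp,a\rangle\le0\qquad\text{for }w\in V+\mathrm iK^\circ,\ a\in K. \tag{4.4}$$
By continuity we may take $a\in K^\circ$. By Theorem A.1, all zeros $\tau$ of $p_k(w+\tau a)$ have negative imaginary part. The quotient $\langle\nabla p_k(w),a\rangle/p_k(w)$ is the sum of $-1/\tau$ over these zeros, which proves (4.4).

For $a\in K$, the real rational function $z\mapsto-\langle(zu-h)^\sharp,a\rangle$ therefore satisfies the hypothesis of Theorem A.2. It vanishes at infinity, and its poles are among the $\alpha_i$. As $K$ spans $V$, it follows that
$$(zu-h)^\sharp=\sum_i\frac{x_i}{z-\alpha_i}\qquad\text{with }x_i\in K^*.$$
Homogeneity gives (4.2). Pairing the left side with $u$ gives $\sum m_i/(z-\alpha_i)$, and pairing it with $zu-h$ gives the constant $n$. Comparing residues proves (4.1). ∎

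We call $(\alpha_i,m_i,x_i)$ the *resolution of $h$ relative to $u$*. Note that $\sum x_i=u^\sharp$. Let $H_u$ be the Hessian of $-\log p$ at $u$. Differentiating (4.2) gives
$$H_uh=\sum_i\alpha_ix_i,\qquad\langle H_uh,h\rangle=\sum_im_i\alpha_i^2. \tag{4.5}$$
Since $K$ is pointed, $H_u$ is positive definite.

Parts (a)–(c) of the next lemma are versions of known facts; see Güler (1997) and Renegar (2006).

**LEMMA 2.** *Let $u\in K^\circ$ and $a\in K$.*

(a) *We have $\langle u^\sharp,u\rangle=n$, $\ 0\le(u+a)^\sharp\le u^\sharp$, $\ p(u+a)\ge p(u)$, and $\rho a\le\langle u^\sharp,a\rangle u$.*

(b) *The nonzero eigenvalues of $a$ relative to $u$ have total weight $\operatorname{rk}a$. If $a'\in\operatorname{face}(a)$, then $\operatorname{rk}a'\le\operatorname{rk}a$. If $a\le u$, then $\langle u^\sharp,a\rangle\le\operatorname{rk}a$.*

(c) *The limit $\pi_u(a)=\lim_{t\to\infty}(u+ta)^\sharp$ exists. It satisfies $\langle\pi_u(a),u\rangle=n-\operatorname{rk}a$ and $K\cap\pi_u(a)^\perp=\operatorname{face}(a)$.*

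(d) *If $w_k\ge u$, $w_k^\sharp\to x$ and $\langle x,a\rangle=0$, then $\operatorname{rk}a\le n-\langle x,u\rangle$.*

*Proof.* Resolve $a$ relative to $u$. All the $\alpha_i$ are nonnegative.

(a): This follows from Lemma 1. For the last inequality, use $\rho\max\alpha_i\le\sum m_i\alpha_i=\langle u^\sharp,a\rangle$.

(b): By (4.3), the total weight in question is the exponent of growth of $p(u+ta)$ as $t\to\infty$. Since $p$ is monotone and homogeneous, this exponent does not depend on $u$, and it does not increase when $a$ is replaced by $a'$. If $a\le u$, then all $\alpha_i\le1$, which gives the last assertion.

(c): By (4.2), $\pi_u(a)$ is the functional $x_i$ belonging to the eigenvalue zero, or is $0$ if zero is not an eigenvalue. This gives its value at $u$ and shows that it vanishes on $\operatorname{face}(a)$. Conversely, suppose that it vanishes at $h\in K$. By (4.2), $\langle(a+\delta u)^\sharp,h\rangle$ is bounded by a constant $M$ for $\delta>0$. By (a), $\rho h\le M(a+\delta u)$. Let $\delta\to0$.

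(d): By (a), $a\le\delta_kw_k$ with $\delta_k\to0$. Hence $u+ta\le(1+t\delta_k)w_k$, and so $(u+ta)^\sharp\ge w_k^\sharp/(1+t\delta_k)$. Letting $k\to\infty$ and then $t\to\infty$ gives $\pi_u(a)\ge x$. Now apply (c). ∎

By (a), $u^\sharp$ is strictly positive on $K\setminus\{0\}$, so it lies in the interior of $K^*$. Consequently $A(u^\sharp,v^\sharp)>0$ on $K^\circ\times L^\circ$, and $Av^\sharp\in K^\circ$ whenever $A$ is regular. We will also use the fact that a bounded monotone sequence in a closed pointed cone converges.

**LEMMA 3.**

(a) *Let $x\in K^*$ and $y\in L^*$ satisfy $A(x,y)=0$. If $a$ and $b$ are relative interior points of $K\cap x^\perp$ and $L\cap y^\perp$, then $(a,b)$ is a cover.*

(b) *Let $v\in L^\circ$. A pair $(a,b)\in K\times L$ is a cover if and only if $A\pi_v(b)\in\operatorname{face}(a)$. In particular, (3.4) implies that $A$ is regular.*

(c) *If $A$ has an $\varepsilon$-scaling, $\varepsilon\ge0$, then every cover satisfies $\operatorname{rk}a+\operatorname{rk}b\ge(1-2\varepsilon)n$.*

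*Proof.* (a): Let $x'\in K^*$ and $y'\in L^*$ vanish at $a$ and $b$, respectively. Then they vanish on $K\cap x^\perp$ and $L\cap y^\perp$. Since $Ay\in K\cap x^\perp$, we have $A(x',y)=0$. Thus $A^Tx'\in L\cap y^\perp$, and $A(x',y')=0$.

(b): If $(a,b)$ is a cover, then $A(\pi_e(a),\pi_v(b))=0$, and Lemma 2(c) applies. Conversely, let $A\pi_v(b)\in\operatorname{face}(a)$, and let $x\in K^*$ vanish at $a$. Then $A(x,\pi_v(b))=0$, so $A^Tx\in\operatorname{face}(b)$. Hence $(a,b)$ is a cover. Taking $v=f$ and $b=0$ shows that $(Af^\sharp,0)$ is a cover, so (3.4) gives $\operatorname{rk}Af^\sharp=n$.

(c): Let $(u,v)$ be an $\varepsilon$-scaling, and put $x_0=\pi_u(a)$ and $y_0=\pi_v(b)$. As $A(x_0,y_0)=0$,
$$(1-\varepsilon)(n-\operatorname{rk}a)\le A(x_0,v^\sharp)=A(x_0,v^\sharp-y_0)\le A(u^\sharp,v^\sharp-y_0)\le(1+\varepsilon)\operatorname{rk}b .$$
The assertion follows. ∎

Define, on $K^\circ\times L^\circ$,
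$$\Psi(u,v)=A(u^\sharp,v^\sharp)+\log p(u)+\log q(v).$$
Let $\varphi(t)=t-1-\log t$, which is positive except at $t=1$. If $w=Av^\sharp$ lies in $K^\circ$ and has resolution $(\alpha_i,m_i,x_i)$ relative to $u$, then
$$\Psi(u,v)-\Psi(w,v)=\sum_im_i\varphi(\alpha_i). \tag{4.6}$$
If $w\notin K^\circ$, then $\Psi(w+\delta e,v)\to-\infty$ as $\delta\downarrow0$. The same statements hold with the two sides exchanged. Hence $\inf\Psi=n+\log\operatorname{cap}A$, where
$$\operatorname{cap}A=\inf_{v\in L^\circ}p(Av^\sharp)q(v)=\inf_{u\in K^\circ}p(u)q(A^Tu^\sharp). \tag{4.7}$$

If $(u,v)$ is feasible for Program I with value $\gamma$, then $\Psi(su,tv)=\gamma/(st)+n\log(st)$, which is least when $st=\gamma/n$. The infimum of Program I is therefore $n(\operatorname{cap}A)^{1/n}$.

*Proof of Theorem 1.* (a): By the preceding paragraph, it suffices to show that the scalings are exactly the minimizers of $\Psi$. At a minimizer, $Av^\sharp\in K^\circ$, and (4.6) shows that all its eigenvalues relative to $u$ equal one. Since $K$ is pointed, $Av^\sharp=u$. Likewise $A^Tu^\sharp=v$.

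Conversely, let $(u,v)$ be a scaling and let $(u',v')\in K^\circ\times L^\circ$. Let $(\alpha_i,m_i,x_i)$ resolve $u'$ relative to $u$, and let $(\beta_j,l_j,y_j)$ resolve $v'$ relative to $v$. By (3.1) and (4.1), the nonnegative matrix $B_{ij}=A(x_i,y_j)$ has row sums $m_i$ and column sums $l_j$. Hence, by (4.2) and (4.3),
$$\Psi(u',v')-\Psi(u,v)=\sum_{i,j}B_{ij}\,\varphi\Big(\frac1{\alpha_i\beta_j}\Big)\ge0 .$$

(b): Homogeneity is clear, and $\Phi$ preserves order by Lemma 2(a). For concavity it suffices to prove
$$\Phi(v+h)\ge\Phi(v)+\Phi(h)\qquad\text{for }v,h\in L^\circ. \tag{4.8}$$
Let $(\beta_j,l_j,y_j)$ resolve $h$ relative to $v$, so that all $\beta_j>0$. Fix $y\in L^*$ and put
$$w(z)=\sum_j\frac{Ay_j}{1+z\beta_j},\qquad g(z)=\langle w(z)^\sharp,Ay\rangle .$$
The real rational function $g$ has no pole on $[0,\infty)$, where it equals $\langle y,\Phi(v+zh)\rangle$.

If $\operatorname{Im}z>0$, then $-\operatorname{Im}w(z)$ is a combination of all the $Ay_j$ with positive coefficients. It lies in $K^\circ$, because $\sum Ay_j=Av^\sharp$ does. The complex conjugate of (4.4) gives $\operatorname{Im}g(z)\ge0$. By Theorem A.2,
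$$g(z)=c_0+c_1z-\sum_k\frac{\gamma_k}{z-s_k}\qquad\text{with }\gamma_k>0,\ s_k<0 .$$
Thus $g(1)-g(0)\ge c_1=\lim_{t\to\infty}g(t)/t=\langle y,\Phi(h)\rangle$. This proves (4.8).

Finally, with $u=Av^\sharp$ we have
$$\langle v^\sharp,\Phi(v)\rangle=\langle u^\sharp,u\rangle=n=\langle v^\sharp,v\rangle. \tag{4.9}$$
So (3.3) forces $\Phi(v)=v$, which is (3.1). ∎

For Theorem 2 we need $\Phi$ on the boundary of $L$, as did Menon and Schneider (1969) in the matrix case. Let $A$ be regular, and define $\Phi(b)=\lim_{\delta\downarrow0}\Phi(b+\delta f)$ for $b\in L$. This extension is homogeneous, order preserving and superadditive. Hence
$$\mathcal C=\{b\in L:b\le\Phi(b)\}$$
is a convex cone. If $h_k\to h$ in $L$, then $\Phi(h_k)\le\Phi(h+\delta f)$ for each $\delta>0$ and all large $k$. Consequently,
$$h_k\to h,\quad z_k\to0,\quad 0\le h_k\le\Phi(h_k)+z_k\quad\Longrightarrow\quad h\in\mathcal C. \tag{4.10}$$

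**LEMMA 4.** *Assume (3.4).*

(a) *If $b\in\mathcal C$, then $(A\pi_f(b),b)$ is a tight cover.*

(b) *If $(a,b)$ is a tight cover and $b\ne0$, then $\operatorname{face}(b)$ contains a nonzero element of $\mathcal C$.*

*Proof.* Let $b\in L$ have resolution $(\beta_j,l_j,y_j)$ relative to $f$, and put
$$y_b(\delta)=\sum_{\beta_j>0}\frac{y_j}{\beta_j+\delta},\qquad \bar a=A\pi_f(b).$$
Then $\langle y_b(0),b\rangle=\operatorname{rk}b$. By (4.2), the vector $u_\delta=A(b+\delta f)^\sharp$ equals $\bar a/\delta+Ay_b(\delta)$. Pairing with $u_\delta^\sharp$ gives
$$n=\langle u_\delta^\sharp,\bar a/\delta\rangle+\langle y_b(\delta),\Phi(b+\delta f)\rangle .$$

The first term on the right is at most $\operatorname{rk}\bar a$, by Lemma 2(b). Since $u_\delta\le\bar a/\delta+Me$ for a constant $M>0$, it is at least $\langle(\bar a/\delta+Me)^\sharp,\bar a/\delta\rangle$, which tends to $\operatorname{rk}\bar a$ by Lemma 1. Letting $\delta\to0$ therefore gives
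$$\langle y_b(0),\Phi(b)-b\rangle=n-\operatorname{rk}A\pi_f(b)-\operatorname{rk}b. \tag{4.11}$$
Also $\langle\pi_f(b),\Phi(b+\delta f)\rangle=\langle u_\delta^\sharp,\bar a\rangle\le\delta n$, so that
$$\Phi(b)\in\operatorname{face}(b). \tag{4.12}$$

(a): The pair is a cover by Lemma 3(b). The left side of (4.11) is nonnegative, so the cover is tight by (3.4).

(b): Let $b_0=b$ and $b_{k+1}=b+\Phi(b_k)$. This sequence is increasing, and by (4.12) it stays in the closed cone $\operatorname{face}(b)$.

Suppose that it is bounded, with limit $h$. Then $b\le h\le Mb$ for some $M$. So $(a,h)$ is a tight cover, and $h$ lies in the relative interior of $\operatorname{face}(b)$. For each $\delta\in(0,1)$ we thus have $b_k\ge(1-\delta)h$ for large $k$. It follows that $h\ge b+\Phi(h)$, and hence
$$\langle y_h(0),\Phi(h)-h\rangle\le-\langle y_h(0),b\rangle\le-M^{-1}\operatorname{rk}h<0 .$$
But $\operatorname{rk}A\pi_f(h)\le\operatorname{rk}a$ by Lemma 3(b), so the right side of (4.11) for $h$ is nonnegative. This is a contradiction.

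Thus $t_k=\langle f^\sharp,b_k\rangle\to\infty$. A subsequence of $h_k=b_k/t_k$ converges to a nonzero element of $\operatorname{face}(b)$. Since $h_k\le\Phi(h_k)+b/t_k$, this element lies in $\mathcal C$ by (4.10). ∎

*Proof of Theorem 2.* Theorem 1 gives (a) $\Leftrightarrow$ (d). Condition (c) depends only on the support of $A$, so it remains to prove (a) $\Leftrightarrow$ (c).

(a) $\Rightarrow$ (c): Let $(u,v)$ be a scaling. Lemma 3(c) gives (3.4). Given a tight cover $(a,b)$, put
$$x_0=\pi_u(a),\quad x_+=u^\sharp-x_0,\qquad y_0=\pi_v(b),\quad y_+=v^\sharp-y_0 .$$
Then
$$A(x_+,y_+)=A(u^\sharp,y_+)-A(x_0,v^\sharp)+A(x_0,y_0)=\operatorname{rk}b-(n-\operatorname{rk}a)=0 .$$
Let $(a',b')$ be a cover obtained from $x_+$ and $y_+$ by Lemma 3(a). We have $u=Ay_0+Ay_+$, with $Ay_0\in\operatorname{face}(a)$ and $Ay_+\in\operatorname{face}(a')$. So $a+a'\in K^\circ$, and by symmetry $b+b'\in L^\circ$.

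It remains to show that $(a',b')$ is tight. Put $x_+'=u^\sharp-\pi_u(a')$. By (4.5), $H_ua$ lies between two positive multiples of $x_+$, and $H_ua'$ lies between two positive multiples of $x_+'$. As $\langle x_+,a'\rangle=0$ and $H_u$ is symmetric, we get $\langle x_+',a\rangle=0$. Hence $x'_+$ vanishes at $Ay_0$, and
$$\operatorname{rk}a'=\langle x_+',u\rangle=\langle x_+',Ay_+\rangle\le A(u^\sharp,y_+)=\operatorname{rk}b .$$
Likewise $\operatorname{rk}b'\le\operatorname{rk}a$. By (3.4), $(a',b')$ is tight.

(c) $\Rightarrow$ (a): By Lemma 3(b), $A$ is regular. Choose $b$ in the relative interior of $\mathcal C$, so that $\mathcal C\subseteq\operatorname{face}(b)$. By Lemma 4(a) there is a tight cover $(a,b)$. Let $(a',b')$ be as in (c), and put $v=b+b'$.

By Lemma 2(b), $n=\langle v^\sharp,b+b'\rangle\le\operatorname{rk}b+\operatorname{rk}b'$, and similarly $n\le\operatorname{rk}a+\operatorname{rk}a'$. The four ranks add up to $2n$, so both inequalities are equalities. In the resolution of $b$ relative to $v$, the eigenvalues $0$ and $1$ have weights $n-\operatorname{rk}b$ and $n-\operatorname{rk}b'$, where an absent eigenvalue has weight zero. These weights add up to $n$, so there is no other eigenvalue.

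Thus $v^\sharp$ is the sum of two elements of $L^*$, one vanishing at $b$ and the other at $b'$. It follows that $\operatorname{face}(b)\cap\operatorname{face}(b')=\{0\}$. So $\operatorname{face}(b')$ contains no nonzero element of $\mathcal C$, and Lemma 4(b) gives $b'=0$. Hence $b\in L^\circ$, and $(Ab^\sharp,b)$ is a scaling by Theorem 1(b). ∎

The next lemma describes the solution of Program II.

**LEMMA 5.** *Let $A$ be regular, and suppose that the objective of Program II is bounded above. Then its feasible set has a greatest element $v_\theta$. This element satisfies*
$$v_\theta=(1-\theta)\Phi(v_\theta)+f,\qquad\langle v_\theta^\sharp,f\rangle=n\theta, \tag{4.13}$$
$$(1-n\theta/\rho)\,v_\theta\le\Phi(v_\theta)\le(1-\theta)^{-1}v_\theta. \tag{4.14}$$

*Proof.* Iterating $v\mapsto(1-\theta)\Phi(v)+f$ from $f$ gives an increasing sequence of feasible points. It is bounded, so it converges to a fixed point $v_\theta\ge f$.

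Let $v$ be feasible, and let $t$ be least with $v\le tv_\theta$. Then $v\le tv_\theta-(t-1)f$. As $f\in L^\circ$, the minimality of $t$ forces $t\le1$.

The second equation of (4.13) follows from the first and (4.9). By Lemma 2(a) it gives $f\le(n\theta/\rho)v_\theta$, and (4.14) follows. ∎

*Proof of Theorem 3.* (a) $\Rightarrow$ (b): This is Lemma 3(c).

(b) $\Rightarrow$ (c): Suppose that (c) fails. Then there are pairs $(u_k,v_k)$ with $p(u_k)=p(e)$, $q(v_k)=q(f)$ and $\gamma_k=A(u_k^\sharp,v_k^\sharp)\to0$.

Fix $k$. Let $\alpha(\cdot)$ be the nondecreasing step function on $(0,n)$ which takes each eigenvalue of $u_k$ relative to $e$ on an interval whose length is its weight. Define $\beta(\cdot)$ in the same way from $v_k$ and $f$. By (4.3),
$$\int_0^n\log\big(\alpha(s)\beta(n-s)\big)\,ds=0 .$$
So there is a point $s$, at which neither $\alpha(s)$ nor $\beta(n-s)$ jumps, such that $\sigma_k=\alpha(s)$ and $\tau_k=\beta(n-s)$ satisfy $\sigma_k\tau_k\le1$.

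The eigenvalues of $u_k$ not exceeding $\sigma_k$ have total weight $\mu>s$. Those of $v_k$ not exceeding $\tau_k$ have total weight $\nu>n-s$. Only finitely many numbers occur as total weights. Passing to a subsequence, we may therefore assume that $\mu$ and $\nu$ do not depend on $k$. We have $\mu+\nu>n$.

Put $\delta_k=\gamma_k^{1/4}$ and
$$w_k=e+\frac{\delta_k}{\sigma_k}u_k,\qquad z_k=f+\frac{\delta_k}{\tau_k}v_k .$$
Since $0\le w_k^\sharp\le e^\sharp$ and $0\le z_k^\sharp\le f^\sharp$, we may assume that $w_k^\sharp\to x$ and $z_k^\sharp\to y$. By Lemma 2(a),
$$A(w_k^\sharp,z_k^\sharp)\le\sigma_k\tau_k\delta_k^{-2}\gamma_k\le\gamma_k^{1/2},$$
so $A(x,y)=0$. By Lemma 1, $\langle w_k^\sharp,e\rangle\ge\mu/(1+\delta_k)$. Thus $\langle x,e\rangle\ge\mu$, and likewise $\langle y,f\rangle\ge\nu$. Lemmas 3(a) and 2(d) now give a cover with
$$\operatorname{rk}a+\operatorname{rk}b\le2n-\mu-\nu<n,$$
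contrary to (b).

(c) $\Rightarrow$ (a): The function $\Psi$ is bounded below, so $Av^\sharp\in K^\circ$ and $A^Tu^\sharp\in L^\circ$ for all $(u,v)$. Choose $(u,v)$ with $\Psi(u,v)\le\inf\Psi+\delta$. By (4.6), each eigenvalue $\alpha$ of $Av^\sharp$ relative to $u$ satisfies $\varphi(\alpha)\le\delta/\rho$. The same holds for $A^Tu^\sharp$ relative to $v$. For small $\delta$ this gives (3.2).

(a) $\Rightarrow$ (d): By Lemma 3, $A$ is regular. Take an $\varepsilon$-scaling $(u,w)$ with $\varepsilon<1$ and $(1+\varepsilon)/(1-\varepsilon)\le1+\theta$. Then $\Phi(w)\le(1+\theta)w$. Multiplying $w$ by a scalar preserves this inequality, so we may assume that $f\le w$.

Let $v$ be feasible for Program II, and let $t$ be least with $v\le tw$. Then $t\le(1-\theta^2)t+1$, so $t\le\theta^{-2}$. Hence the objective is bounded, and the point $v_\theta$ of Lemma 5 is optimal.

(d) $\Rightarrow$ (a): By (4.14), $(Av_\theta^\sharp,v_\theta)$ is an $\varepsilon$-scaling for all small $\theta$. ∎

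*Proof of Theorem 4.* By Theorem 1(b), $\Sigma=\mathcal C\cap L^\circ$ is a convex cone. It has nonempty interior in its linear span $S$. The rational map $\Phi$ is the identity on $\Sigma$, and hence on all of $S\cap L^\circ$. Thus $\Sigma=S\cap L^\circ$. In the same way, the vectors $u$ that occur in scalings form a set $\Sigma'=S'\cap K^\circ$.

The map $J(v)=Av^\sharp$ is a smooth bijection from $\Sigma$ to $\Sigma'$, with smooth inverse $u\mapsto A^Tu^\sharp$. Both maps reverse order and are homogeneous of degree $-1$. Let $D:S\to S'$ be the negative of the derivative of $J$ at some point. Then $D$ and $D^{-1}$ preserve order, so $D\Sigma=\Sigma'$. Theorem A.3, applied to $D^{-1}J$, shows that $\Sigma$ is symmetric.

If $\dim S\ge2$, then $S\cap L$ contains a nonzero vector $b\notin L^\circ$. It is a limit of points of $\Sigma$, so it lies in $\mathcal C$ by (4.10). By Lemma 4(a) it belongs to a tight cover.

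Conversely, let $(a,b)$ be a tight cover with $0\ne b\notin L^\circ$. Lemma 4(b) gives a nonzero $h\in\mathcal C\setminus L^\circ$. For $v\in\Sigma$, the vector $v+h$ lies in $\Sigma$ and is not a multiple of $v$. ∎

From now on the data are integral. All weights are then positive integers, and $\rho=1$.

*Proof of Theorem 5.* Assume that $\operatorname{cap}A>0$. The polynomial $g(x)=q(A^Tx)$ on $V^*$ has integer coefficients. Let $P\in(V^*)^{\otimes n}$ and $G\in V^{\otimes n}$ be the tensors of $n$th partial derivatives of $p$ and $g$. They have integer entries. Every inner product on $V$ induces Euclidean norms on $V^*$ and on the tensor spaces.

Fix any inner product, and let $u$ maximize $p$ over the intersection of $K$ with the unit ball. Then $u\in K^\circ$ and $\|u\|=1$. The Lagrange condition, together with $\langle u^\sharp,u\rangle=n$, gives $\|u^\sharp\|=n$. By (4.7),
$$\operatorname{cap}A\le p(u)g(u^\sharp)\le n^n\|P\|\,\|G\| .$$
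As the inner product was arbitrary, zero is not in the closure of the $GL(V)$-orbit of $P\otimes G$.

By Theorem A.4, there are $k\ge1$ and a permutation $\omega$ of the $nk$ tensor factors such that $\langle P^{\otimes k},\omega G^{\otimes k}\rangle\ne0$. This number is an integer. By the Cauchy–Schwarz inequality, its absolute value is at most $(\|P\|\|G\|)^k$. Hence
$$\|P\|\,\|G\|\ge1\qquad\text{for every inner product on }V. \tag{4.15}$$

Now let $u\in K^\circ$ be arbitrary, put $v=A^Tu^\sharp\in L^\circ$, and use the inner product $H_u$. If $\|h\|\le1$, then by (4.5) the eigenvalues of $h$ relative to $u$ lie in $[-1,1]$. So $|p(h)|\le p(u)$.

Every $x$ in the dual unit ball equals $H_uh$ for such an $h$, and (4.5) gives $-u^\sharp\le x\le u^\sharp$. Therefore $-v\le A^Tx\le v$, and $|g(x)|\le q(v)$.

The polarization formula
$$P(h_1,\dots,h_n)=2^{-n}\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\;p\Big(\sum_is_ih_i\Big)$$
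bounds each of the $d^n$ entries of $P$ in an orthonormal basis by $n^np(u)$. Likewise each entry of $G$ is bounded by $n^nq(v)$. So (4.15) gives $1\le(dn^2)^np(u)q(v)$. By (4.7),
$$\operatorname{cap}A\ge(dn^2)^{-n}, \tag{4.16}$$
and hence $n(\operatorname{cap}A)^{1/n}\ge1/(nd)$. ∎

To solve Program II in polynomial time we need a bound on $v_\theta$. Part (b) below adapts the kind of cut argument used to bound the scaling factors of a matrix; compare Kalantari and Khachiyan (1996).

**LEMMA 6.** *Assume (3.4), and let $\Delta=\log\big(p(Af^\sharp)q(f)/\operatorname{cap}A\big)$. For $0<\eta<\theta\le1/(2n)$:*

(a) $v_\theta\le\exp\big((\Delta+n)/\theta\big)\,f$;

(b) $v_\eta\le(2n/\eta)^{2n}\,v_\theta$;

(c) $\log\big(p(Av_\theta^\sharp)q(v_\theta)/\operatorname{cap}A\big)\le8n^2\theta\log(8n/\theta)$.

*Proof.* Put $u_\theta=Av_\theta^\sharp$, and let $(u',v')\in K^\circ\times L^\circ$. Let $(\alpha_i,m_i,x_i)$ resolve $u'$ relative to $u_\theta$, and let $(\beta_j,l_j,y_j)$ resolve $v'$ relative to $v_\theta$. Put $B_{ij}=A(x_i,y_j)$ and $E_j=\langle y_j,f\rangle$. By (4.1) and (4.13),
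$$\sum_jB_{ij}=m_i,\qquad(1-\theta)\sum_iB_{ij}+E_j=l_j,\qquad\sum_jE_j=n\theta\le\tfrac12. \tag{4.17}$$
Define
$$\Psi_\theta(u,v)=(1-\theta)\Psi(u,v)+\theta\log\frac{q(v)}{q(f)}+\langle v^\sharp,f\rangle .$$
As in the proof of Theorem 1, (4.17) gives
$$\Psi_\theta(u',v')-\Psi_\theta(u_\theta,v_\theta)=(1-\theta)\sum_{i,j}B_{ij}\varphi\Big(\frac1{\alpha_i\beta_j}\Big)+\sum_jE_j\varphi\Big(\frac1{\beta_j}\Big)\ge0. \tag{4.18}$$

(a): Take $(u',v')=(Af^\sharp,f)$, for which $\Psi(u',v')=\inf\Psi+\Delta$. Then (4.18) gives $\theta\log(q(v_\theta)/q(f))\le\Delta+n$. The eigenvalues of $v_\theta$ relative to $f$ are at least one, so by (4.3) each is at most $q(v_\theta)/q(f)$.

(b): Take $(u',v')=(u_\eta,v_\eta)$, and put $B'_{ij}=B_{ij}/(\alpha_i\beta_j)$. Pair the equation $u_\eta=Av_\eta^\sharp$ with $x_i/\alpha_i$, and the fixed point equation for $v_\eta$ with $y_j/\beta_j$. This gives
$$\sum_jB'_{ij}=m_i,\qquad(1-\eta)\sum_iB'_{ij}+E_j/\beta_j=l_j. \tag{4.19}$$

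Let $\Gamma=2n/\eta$, and suppose that some $\beta_j>\Gamma^{2n}$. There are at most $2n$ numbers $1/\alpha_i$ and $\beta_j$ in all. So one of the intervals $(\tau,\Gamma\tau]$, with $\tau=1,\Gamma,\dots,\Gamma^{2n-1}$, contains none of them. Put
$$I=\{i:1/\alpha_i>\Gamma\tau\},\quad J=\{j:\beta_j>\Gamma\tau\},\quad \mu=\sum_{i\in I}m_i,\quad\nu=\sum_{j\in J}l_j .$$
Then $\nu\ge1$. We have $B_{ij}\le B'_{ij}/\Gamma$ on $I\times J^c$, and $B'_{ij}\le B_{ij}/\Gamma$ on $I^c\times J$. The entries of each of $B$ and $B'$ add up to $n$.

From (4.17) we get $(1-\theta)\mu\le\nu+n/\Gamma$. Thus $\mu-\nu\le n\theta+\eta/2<1$. Since $\mu$ and $\nu$ are integers, $\mu\le\nu$. From (4.19) we then get
$$\nu\le(1-\eta)\mu+\frac{n+1/2}{\Gamma}<(1-\eta)\nu+\eta ,$$
which contradicts $\nu\ge1$.

(c): Let $\psi(\theta)=\Psi(u_\theta,v_\theta)$. The left side of (c) is $\psi(\theta)-\inf\Psi$. Since $\Psi_\theta(u_\theta,v_\theta)\ge(1-\theta)\psi(\theta)$, applying (4.18) with an arbitrary fixed $(u',v')$ shows that $\psi(\theta)\to\inf\Psi$ as $\theta\to0$.

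Now apply (4.18) with $(u_{\theta/2},v_{\theta/2})$, and use (4.13) and (b). This gives
$$\psi(\theta)-\psi(\theta/2)\le\frac{\theta}{1-\theta}\log\frac{q(v_{\theta/2})}{q(v_\theta)}\le4n^2\theta\log\frac{4n}\theta .$$
Summing these bounds for $\theta,\theta/2,\theta/4,\dots$ proves (c). ∎

*Proof of Theorem 6.* At rational points, the values and the first and second derivatives of $p$ and $q$ have polynomial size, and they are obtained from the oracles by interpolation. A vector $h$ lies in $K$ (in $K^\circ$) exactly when all $n+1$ coefficients of $t\mapsto p(h+te)$ are nonnegative (positive). So we can evaluate $\Phi$ and test order relations exactly, in polynomial time.

If $A$ is not regular, report that (3.4) fails. Otherwise, decrease $\varepsilon$ if necessary so that $\varepsilon<1/(2n)$. Put $\delta=\varepsilon/(100n)$. Choose a power of two $\theta<1/(2n)$ with
$$8n^2\theta\log(8n/\theta)\le\varepsilon/4\quad\text{and}\quad\log(1/\theta)=O(\log(n/\varepsilon)).$$

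If (3.4) holds, then by (4.16) the number $\Delta$ has a computable upper bound that is polynomial in $n,d,d',N$. Apply Lemma 6(a) at $1/(2n)$, and then Lemma 6(b). We obtain an integer $M\ge1$ of polynomial binary length such that $v_\theta\le Mf$ whenever (3.4) holds. Whether or not it holds, define
$$\mathcal D=\{v:\ f/4\le v\le Mf,\quad v\le(1-\theta)\Phi(v)+f\}.$$
This set is compact, it is convex by Theorem 1(b), and membership in it can be tested exactly.

Let $\|\cdot\|_f$ be the norm given by the Hessian of $-\log q$ at $f$. This Hessian is a positive definite rational matrix of polynomial size. So the norm agrees with the standard one up to a computable factor of polynomial binary length. By (4.5), $\|h\|_f\le t$ implies $-tf\le h\le tf$, which in turn implies $\|h\|_f\le t\sqrt n$. In this norm, $\mathcal D$ therefore contains the ball of radius $1/4$ about $f/2$, and lies in the ball of radius $M\sqrt n$ about $0$.

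By Theorem A.5 we find, in polynomial time, a rational $v$ such that $\|v-\bar v\|_f\le\delta$ for some $\bar v\in\mathcal D$ with $\langle f^\sharp,\bar v\rangle\ge\max_{\mathcal D}\langle f^\sharp,\cdot\rangle-\delta$. In particular $v\in L^\circ$. Report that (3.4) holds if and only if $(Av^\sharp,v)$ is an $\varepsilon$-scaling.

If this test succeeds, then (3.4) holds by Lemma 3(c), because ranks are integers and $2n\varepsilon<1$.

Conversely, suppose that (3.4) holds. Then $v_\theta$ is the greatest element of $\mathcal D$, so Lemma 2(a) gives $0\le v_\theta-\bar v\le\delta f$. As $f\le v_\theta$,
$$(1-2\delta)v_\theta\le v\le(1+\delta)v_\theta .$$
Put $\kappa=(1+\delta)/(1-2\delta)$. Monotonicity, homogeneity, (4.14) and Lemma 6(c) give
$$\kappa^{-1}(1-n\theta)v\le\Phi(v)\le\kappa(1-\theta)^{-1}v$$
and
$$\operatorname{cap}A\le p(Av^\sharp)q(v)\le\kappa^n\exp(\varepsilon/4)\operatorname{cap}A\le(1+\varepsilon)\operatorname{cap}A .$$
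By the choice of $\delta$ and $\theta$, the first of these shows that the test succeeds. The second determines $n(\operatorname{cap}A)^{1/n}$ within a factor $1+\varepsilon$. ∎

*Proof of Corollary 1.* Since $(e,0)$ and $(0,f)$ are covers, the minimum is an integer not exceeding $\min(n,n')$. For $1\le k\le\min(n,n')$, adjoin one coordinate to each space and put
$$\tilde p(u,s)=p(u)s^{n'-k},\qquad\tilde q(v,t)=q(v)t^{n-k},$$
$$\tilde A\big((x,\sigma),(y,\tau)\big)=A(x,y)+\sigma\langle y,f\rangle+\tau\langle x,e\rangle .$$
Omit a new coordinate if its exponent is zero. These data are integral, with common degree $n+n'-k$.

Consider a pair $((a,s),(b,t))$. If all the new coordinates that are present are positive, it covers $\tilde A$ exactly when $(a,b)$ covers $A$. Its rank sum is then $\operatorname{rk}a+\operatorname{rk}b+n+n'-2k$.

In any cover of $\tilde A$, $s=0$ forces $\langle\pi_f(b),f\rangle=0$, that is, $\operatorname{rk}b=n'$. Similarly $t=0$ forces $\operatorname{rk}a=n$. So a cover with a vanishing new coordinate has rank sum at least $n+n'-k$.

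Hence $\tilde A$ satisfies (3.4) if and only if every cover of $A$ has rank sum at least $k$. Apply Theorem 6 for each $k$. ∎

## APPENDIX

We state here the published results used in Section 4.

**THEOREM A.1** (Gårding, 1959). *Let the polynomial $p$ be hyperbolic with respect to $e$, with hyperbolicity cone $K$. Then $K$ is a closed convex cone, and $K^\circ$ consists of the vectors $h$ for which all zeros of $p(ze-h)$ are positive. The polynomial is hyperbolic with respect to every $u\in K^\circ$, with the same cone. In particular, it has no zero in $V+\mathrm iK^\circ$.*

**THEOREM A.2** (see Donoghue, 1974, Chapter II). *Let $g$ be a real rational function which is analytic and has nonnegative imaginary part in the open upper half plane. Then $g(z)=c_0+c_1z-\sum_k\gamma_k/(z-s_k)$, where $c_0$ and the distinct numbers $s_k$ are real, $c_1\ge0$, and $\gamma_k>0$.*

**THEOREM A.3** (Walsh, 2018). *Let $\Sigma$ be an open convex cone with pointed closure in a finite dimensional space. Suppose that a bijection of $\Sigma$ onto itself is homogeneous of degree $-1$, and that both it and its inverse reverse order. Then $\Sigma$ is symmetric.*

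**THEOREM A.4.** *Let $T\in(V^*)^{\otimes n}\otimes V^{\otimes n}$, and suppose that zero is not in the closure of its orbit under the real group $GL(V)$. Then, for some $k\ge1$, some complete contraction of $T^{\otimes k}$ is nonzero.*

*Proof.* By the Hilbert–Mumford criterion over the reals (Birkes, 1971; Kempf, 1978), some homogeneous invariant polynomial of positive degree is nonzero at $T$. By the first fundamental theorem for $GL(V)$ (Weyl, 1939), the invariants of degree $k$ are linear combinations of complete contractions of $T^{\otimes k}$. ∎

**THEOREM A.5** (see Grötschel, Lovász, and Schrijver, 1988, Section 4.3). *Let a compact convex set be given by a membership oracle for rational points, together with a ball of positive radius contained in it and a ball containing it, both with rational data. Given a rational linear objective and a rational $\delta>0$, one can compute a rational point within distance $\delta$ of a point of the set whose objective value is within $\delta$ of the maximum. The computation is deterministic and takes oracle-polynomial time in the dimension and the binary length of these data.*
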